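# Duality for Convex Strict Bounds Problems: One Datum at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear inverse problem with $n$ data, a confidence bound for a functional of the model is the value of an optimization problem that is usually infinite-dimensional. Stark bracketed that value between a discretized problem and a dual problem in $n$ variables. The dual bound is exact if the functional, the prior constraint and the error set are convex and some admissible model fits the data strictly. This paper gives a short, self-contained proof of that theorem in an arbitrary real vector space. The errors are treated as unknowns, so that the data become $n$ affine equations. The equations are then exchanged for multipliers one at a time, each by a single use of the definition of convexity. The proof needs no separation theorem, value function, compactness argument or Lagrangian dual.

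**Keywords.** Strict bounds, confidence set inference, conjugate duality, duality gap, Slater's condition.

## 0 Preamble

Suppose a nonnegative integrable density $x$ on $[0,1]$ has first moment within $\chi$ of a measured value $\delta>\chi>0$. How small can its mass be? Among step functions on $m$ equal cells, the least mass is $(\delta-\chi)/(1-1/2m)$, which is too optimistic. On the other hand, every such density satisfies

$$\int_0^1 x(s)\,ds\;\ge\;\int_0^1 s\,x(s)\,ds\;\ge\;\delta-\chi .$$

This second bound comes from subtracting a multiple of the data functional, here $1$ times it, from the functional of interest. It is exact, although no density attains it.

The theorem proved below says that in a strictly feasible convex problem some linear combination of the data functionals always gives the exact bound. The example shows that a proof cannot start from an optimal model, since there may be none.

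## 1 Introduction

The strict bounds method makes inferences about an unknown model by finding the range of a functional over all models consistent with the data and the prior information (see Backus [2]). Lang [9] used a finite-dimensional dual to control discretization error for continuous models with pointwise bounds. Stark [14] extended the approach to general vector spaces. Similar dual bounds are now used for spectral functions (Abbott *et al.* [1]).

The report [14] has no numbered theorems. Its main result consists of the bracketing inequalities, its equations 23 and 35, and the assertion in its section 11 that the dual bound is exact for a strictly feasible convex problem with finite value. Exactness is the difficult part, and it is obtained there from the Lagrange duality theorem in Luenberger [10].

Exactness is an instance of classical convex duality, which has been proved in several ways:

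- **Separation.** One separates two convex sets and then shows that the hyperplane is not vertical: Luenberger [10]; Bandeira, Singer and Strohmer [3, Theorem 8.14]; and, without topology, Cuong and Tran [7].
- **Perturbation.** One shows that the optimal value is a convex function of a perturbation of the data, finite near zero, and then invokes the existence of a subgradient: Rockafellar [11]; Borwein and Lewis [6, §§3.1, 3.3].
- **Sublinear functionals.** One uses the Hahn–Banach–Lagrange theorem, a consequence of the Mazur–Orlicz theorem: Simons [12].
- **Elimination.** One develops Fourier–Motzkin elimination for semi-infinite linear programs and applies it to the Lagrangian dual: Basu, Martin and Ryan [5, Theorem 5.2].

The proof here uses one elementary step, the choice of a number between two families of ratios. That step is old. It is the device in Helly's extension argument [8], familiar from the Hahn–Banach theorem, and it is also one step of Fourier–Motzkin elimination. Induction on the number of constraints is likewise the basis of Bartl's short proof of Farkas' lemma [4]. The contribution of this paper is to apply the step directly to the data equations, which makes the machinery in the list above unnecessary.

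Section 2 sets up the problems and states the theorem. The whole proof is in sections 3, 4.1 and 4.2. Sections 5 and 6 recover the explicit and discretized duals of [14]. Section 7 compares the argument with earlier ones.

## 2 The Primal and Dual Problems

### 2.1 Notation

The notation follows [14]. The model space $\mathsf X$ is a real vector space, with no topology assumed. The data are

$$\boldsymbol\delta=\mathbf f^*[x_0]+\boldsymbol\epsilon\in\mathbf R^n,$$

where $\mathbf f^*=(f_1^*,\dots,f_n^*)$ consists of linear functionals on $\mathsf X$. The true model $x_0$ is known to lie in $\mathsf C\subset\mathsf X$. The error $\boldsymbol\epsilon$ lies in a nonempty set $\boldsymbol\Xi\subset\mathbf R^n$ with probability at least $1-\alpha$. The functional of interest is $H:\mathsf C\to\mathbf R$. The infimum of the empty set is $+\infty$.

### 2.2 The Two Problems

The primal problem $\mathcal P$ has value

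$$v(\mathcal P)\equiv\inf_{x\in\mathsf C\cap\mathsf D}H[x],\qquad \mathsf D\equiv\{x\in\mathsf X:\boldsymbol\delta-\mathbf f^*[x]\in\boldsymbol\Xi\}.$$

If $\boldsymbol\epsilon\in\boldsymbol\Xi$, then $x_0\in\mathsf C\cap\mathsf D$. So $v(\mathcal P)$ is a $1-\alpha$ lower confidence bound for $H[x_0]$, simultaneously for all $H$. A discretized primal $\tilde{\mathcal P}$ restricts $x$ further, to a finite-dimensional subspace.

Let $\sigma(\boldsymbol\lambda)\equiv\sup_{\boldsymbol\xi\in\boldsymbol\Xi}\boldsymbol\lambda\cdot\boldsymbol\xi$. The dual problem $\mathcal D$ has value

$$v(\mathcal D)\equiv\sup_{\boldsymbol\lambda\in\mathbf R^n}d(\boldsymbol\lambda),\qquad d(\boldsymbol\lambda)\equiv\boldsymbol\lambda\cdot\boldsymbol\delta-\sigma(\boldsymbol\lambda)+\inf_{x\in\mathsf C}(H-\boldsymbol\lambda\cdot\mathbf f^*)[x].\tag{1}$$

The principal case in [14] is the ball

$$\boldsymbol\Xi=\{\boldsymbol\xi:\|\boldsymbol\Sigma^{-1}\boldsymbol\xi\|_p\le\chi\},\tag{2}$$

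with $\boldsymbol\Sigma$ symmetric positive definite and $1\le p\le\infty$. If $1/p+1/q=1$, Hölder's inequality and its case of equality give $\sigma(\boldsymbol\lambda)=\chi\|\boldsymbol\Sigma\boldsymbol\lambda\|_q$. Then (1) is exactly the dual in equation 35 of [14].

### 2.3 The Theorem

**Theorem.**

**(a)** *Always, $v(\tilde{\mathcal P})\ge v(\mathcal P)\ge v(\mathcal D)$.*

**(b)** *Suppose $\mathsf C$, $\boldsymbol\Xi$ and $H$ are convex, and $\boldsymbol\delta-\mathbf f^*[x_1]$ is an interior point of $\boldsymbol\Xi$ for some $x_1\in\mathsf C$. Then $v(\mathcal P)=v(\mathcal D)$, and the supremum in (1) is attained.*

For the ball (2), the condition on $x_1$ is Slater's condition $G[x_1]<0$, where

$$G[x]\equiv\|\boldsymbol\Sigma^{-1}(\boldsymbol\delta-\mathbf f^*[x])\|_p-\chi .$$

This is the hypothesis of [14, §11]. The further hypothesis made there, that $v(\mathcal P)$ is finite, is not needed. Since $\boldsymbol\Xi$ may be any convex set, the theorem also applies to the slabs and convex systematic errors of [14, §§9, 10].

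## 3 Algebraic Duality

Treat the error as an unknown along with the model. For $z=(x,\boldsymbol\xi)$ in $\mathsf Z\equiv\mathsf C\times\boldsymbol\Xi$, write $H[z]\equiv H[x]$ and define the affine *residual*

$$\mathbf r[z]\equiv\boldsymbol\delta-\mathbf f^*[x]-\boldsymbol\xi .$$

The definitions of section 2.2 then read

$$v(\mathcal P)=\inf_{z\in\mathsf Z,\ \mathbf r[z]=\mathbf 0}H[z],\qquad d(\boldsymbol\lambda)=\inf_{z\in\mathsf Z}\{H[z]+\boldsymbol\lambda\cdot\mathbf r[z]\}.\tag{3}$$

Restricting the second infimum to $\mathbf r[z]=\mathbf 0$ gives the first, so $v(\mathcal P)\ge d(\boldsymbol\lambda)$ for every $\boldsymbol\lambda$. Restricting the first to models in a subspace gives $v(\tilde{\mathcal P})\ge v(\mathcal P)$. This proves (a). $\square$

## 4 Duality Gaps

### 4.1 One Equation

**Lemma.** *Let $F$ be a real convex functional and $r$ a real affine functional on a convex set. Suppose $r$ takes both signs, and $F\ge0$ wherever $r=0$. Then $F+\lambda r\ge0$ on the whole set for some $\lambda\in\mathbf R$.*

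*Proof.* Let $r[a]>0>r[b]$. The point

$$c=\frac{|r[b]|\,a+r[a]\,b}{|r[b]|+r[a]}$$

lies between $a$ and $b$ and has $r[c]=0$. So $F[c]\ge0$, and convexity gives $|r[b]|\,F[a]+r[a]\,F[b]\ge0$. Equivalently,

$$-\frac{F[a]}{r[a]}\le-\frac{F[b]}{r[b]} .$$

Let $\lambda$ be the supremum of the left side over all $a$ with $r[a]>0$. It is finite because $r$ takes both signs, and it lies between the two sides for every such pair $a,b$. Thus $F+\lambda r\ge0$ where $r>0$ and where $r<0$. Where $r=0$ this is the hypothesis. $\square$

### 4.2 All the Equations

We prove (b). The model $x_1$ is feasible, so $v(\mathcal P)<\infty$. If $v(\mathcal P)=-\infty$, then $d\equiv-\infty$ by (a) and we are done. Otherwise, define the convex sets

$$\mathsf Z_k\equiv\{z\in\mathsf Z:r_j[z]=0\text{ for all }j>k\},\qquad k=0,\dots,n.$$

We choose $\lambda_1,\dots,\lambda_n$ in turn so that

$$F_k\equiv H-v(\mathcal P)+\lambda_1r_1+\dots+\lambda_kr_k\ge0\quad\text{on }\mathsf Z_k.\tag{4}$$

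For $k=0$ this holds by (3).

Suppose (4) holds for $k-1$. That is, the convex functional $F_{k-1}$ is nonnegative at the points of $\mathsf Z_k$ where $r_k=0$. Let $\boldsymbol\xi_1=\boldsymbol\delta-\mathbf f^*[x_1]$, and let $\mathbf e_k$ be the $k$th unit vector. For small $t>0$, the points $(x_1,\boldsymbol\xi_1\pm t\mathbf e_k)$ lie in $\mathsf Z$ and have residuals $\mp t\mathbf e_k$. So they lie in $\mathsf Z_k$, and $r_k$ takes both signs there. The Lemma, applied to $F_{k-1}$ and $r_k$ on $\mathsf Z_k$, supplies $\lambda_k$.

Since $\mathsf Z_n=\mathsf Z$, inequality (4) for $k=n$ says that $d(\boldsymbol\lambda)\ge v(\mathcal P)$. Together with (a), this proves the Theorem. $\square$

### 4.3 Two Remarks

**Independent data functionals.** The model $x_1$ was used only to show that the problem is feasible and that small multiples of each $\pm\mathbf e_k$ occur as residuals. So the same proof works, for convex $\mathsf C$, $\boldsymbol\Xi$ and $H$, whenever $\boldsymbol\delta$ is interior to $\mathbf f^*[\mathsf C]+\boldsymbol\Xi$. In particular it works if $\mathsf C=\mathsf X$ and the $f_j^*$ are linearly independent, since $\mathbf f^*$ is then onto. This includes the case in [14, §11.1], even when $\chi=0$.

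**Lagrangian duality.** For the ball (2), Hölder's inequality and the fact that $G\le0$ on $\mathsf D$ give

$$d(\boldsymbol\lambda)\le\inf_{x\in\mathsf C}\{H[x]+\|\boldsymbol\Sigma\boldsymbol\lambda\|_q\,G[x]\}\le v(\mathcal P).\tag{5}$$

Under the hypotheses of (b), the maximizing $\boldsymbol\lambda$ makes both inequalities equalities. The Lagrangian formula that [14] quotes as its equation 87 is therefore a consequence of the Theorem.

## 5 Linear Functionals, Norms and Seminorms

Fix a model $x'$ and put $\boldsymbol\delta'\equiv\boldsymbol\delta-\mathbf f^*[x']$. Substituting $x=x'+y$ in (1) gives the explicit duals of [14, §§5, 6]. The first and third cases use the fact that a positively homogeneous functional on a cone has infimum $0$ if it is nonnegative there, and $-\infty$ otherwise.

**Prior cones.** Let $H$ be linear and $\mathsf C=x'+\mathsf P$, where $\mathsf P$ is a convex cone with vertex at the origin. Then

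$$d(\boldsymbol\lambda)=H[x']+\boldsymbol\lambda\cdot\boldsymbol\delta'-\sigma(\boldsymbol\lambda)\quad\text{if }H-\boldsymbol\lambda\cdot\mathbf f^*\ge0\text{ on }\mathsf P,$$

and $d(\boldsymbol\lambda)=-\infty$ otherwise. With no prior information, $\mathsf P=\mathsf X$ and the condition becomes $H=\boldsymbol\lambda\cdot\mathbf f^*$.

**Prior balls.** Let $\mathsf X$ be normed, let $H$ and the $f_j^*$ be bounded linear functionals, and let $\mathsf C=\{x:\|x-x'\|\le\nu\}$. By the definition of the dual norm,

$$d(\boldsymbol\lambda)=H[x']+\boldsymbol\lambda\cdot\boldsymbol\delta'-\sigma(\boldsymbol\lambda)-\nu\|H-\boldsymbol\lambda\cdot\mathbf f^*\|.\tag{6}$$

**Norms and seminorms.** Let $\mathsf C=\mathsf X$ and $H[x]=|x-x'|$ for a norm or seminorm $|\cdot|$. Then

$$d(\boldsymbol\lambda)=\boldsymbol\lambda\cdot\boldsymbol\delta'-\sigma(\boldsymbol\lambda)\quad\text{if }\boldsymbol\lambda\cdot\mathbf f^*[y]\le|y|\text{ for all }y,$$

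and $d(\boldsymbol\lambda)=-\infty$ otherwise.

In each case $\mathsf C$ and $H$ are convex, so the dual is exact whenever $\boldsymbol\Xi$ is convex and a strictly fitting model $x_1\in\mathsf C$ exists.

## 6 Discretization Error

Consider a prior ball as in (6), with $\boldsymbol\Xi$ given by (2). Let $\tilde H$ and $\tilde{\mathbf f}^*$ be bounded linear approximations satisfying

$$\|H-\tilde H\|\le\varrho_h,\qquad\|\boldsymbol\lambda\cdot(\mathbf f^*-\tilde{\mathbf f}^*)\|\le\varrho_f\|\boldsymbol\Sigma\boldsymbol\lambda\|_q\quad\text{for all }\boldsymbol\lambda .$$

Put $E(\boldsymbol\lambda)\equiv\varrho_f\|\boldsymbol\Sigma\boldsymbol\lambda\|_q+\varrho_h$. The corrected discrete dual $\tilde{\mathcal D}$ of [14, equation 55] maximizes a functional $\tilde d$. It is obtained from (6) by replacing the last norm with $\|\tilde H-\boldsymbol\lambda\cdot\tilde{\mathbf f}^*\|+E(\boldsymbol\lambda)$. The triangle inequality gives $d-2\nu E\le\tilde d\le d$, so

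$$v(\tilde{\mathcal P})\ge v(\mathcal P)\ge v(\mathcal D)\ge v(\tilde{\mathcal D}).$$

Now suppose $G[x_1]<0$ for some $x_1\in\mathsf C$, and let $\boldsymbol\lambda$ maximize $d$. Testing the infimum in (5) at $x_1$ gives

$$\|\boldsymbol\Sigma\boldsymbol\lambda\|_q\,|G[x_1]|\le H[x_1]-v(\mathcal P)\le2\nu\|H\| .$$

Hence

$$0\le v(\mathcal P)-v(\tilde{\mathcal D})\le2\nu\left(\frac{2\nu\|H\|}{|G[x_1]|}\,\varrho_f+\varrho_h\right),$$

and the lower end of the bracket converges as $\varrho_f,\varrho_h\to0$.

The upper end converges too, if the approximating subspaces increase and their union meets $\mathsf C$ in a dense subset of $\mathsf C$ (compare [9, 13]). Indeed, any feasible $x$ is the limit as $t\downarrow0$ of the points $(1-t)x+tx_1\in\mathsf C$, at which $G<0$. Since $G$ and $H$ are continuous, the subspaces contain feasible models at which $H$ is arbitrarily close to $H[x]$.

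## 7 Discussion

The proof uses only the definition of convexity and the least upper bound property of $\mathbf R$, once for each datum. It does not require an optimal model, a closed set or a continuous functional.

**Relation to Stark's argument.** The route in [14] has two stages: quote the Lagrange duality theorem, then compare the Lagrangian dual with (1) in equation 88. As printed in the 1990 report, that display ends with the misfit subtracted from $H$, whereas in the Lagrangian it is added. For $\mathsf C=\mathbf R$, $n=1$, $\boldsymbol\Sigma=1$ and $H[x]=f^*[x]=x$, its last line equals $-\infty$, while $v(\mathcal P)=\delta-\chi$. Hölder's inequality compares the two duals in the direction (5), and the reverse direction needs a further argument, such as [12, Corollary 5.4]. Section 4 requires neither stage.

**Relation to the perturbation proof.** Among the earlier proofs we know, this one is the shortest on the page. However, it leaves the work to the theorem that a convex function has a subgradient at an interior point of its domain. Written out, it must establish convexity and finiteness of the value function, and then construct the subgradient by separation, by Hahn–Banach extension, or by iterated directional derivatives. The whole of the present proof is about the size of that last construction alone.

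**Relation to the work of Basu, Martin and Ryan.** Their proof [5] of Slater's theorem is the closest in spirit, since it also avoids separation and topology. The Lemma can be read as Fourier–Motzkin elimination of $\lambda$ from the inequalities $F[z]+\lambda r[z]\ge0$, one for each $z$ (compare [5, Theorem 2.2]). In general, elimination creates a new inequality for each pair $a,b$, and the growing system must be tracked together with its multipliers. Here convexity shows that the new inequality already follows from the old one indexed by $c$. Nothing needs to be tracked, and eliminating a variable amounts to passing from $\mathsf Z_k$ to $\mathsf Z_{k-1}$.
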